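# The Price of Controlling Many Errors Simultaneously with a PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes bound can certify all weightings of $M$ error types at once, at a cost proportional to $M$ up to logarithms. This excludes continuous losses and very large confusion matrices. We determine the cost of certifying an arbitrary convex family of weightings on an arbitrary outcome space. It is governed by an effective number of error types $d$, which measures how well the family fits random labels. With $m\ge65d$ examples, all weightings are certified by a Kullback-Leibler ball of radius
$$\frac1m\Big(\sqrt{\mathrm{KL}(Q\|P)+\ln(1/\delta)}+C\sqrt d\Big)^2,$$
where $C$ is universal. The coefficient of $\mathrm{KL}(Q\|P)$ is exactly one and no logarithmic factor is lost. A term of order $d$ is necessary for every family, and the cross term cannot be removed in general. For all monotone, or all convex, functions of a continuous outcome, $d$ is of order $\ln m$. For all additive monotone weightings of two continuous losses it is of order $m^{1/3}$. The bound follows from a new concentration inequality, with the optimal exponent, for the likelihood ratio over a convex cone of nonnegative functions.

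## 1 Introduction

PAC-Bayes bounds, introduced by McAllester (1999) and sharpened by Seeger (2002) and Maurer (2004), certify a predictor using the data on which it was trained. For a prior $P$, a posterior $Q$ and confidence $1-\delta$, the cost of learning is essentially
$$\kappa:=\mathrm{KL}(Q\|P)+\ln(1/\delta).$$
In applications $\kappa$ is often large, so it matters that it enters with coefficient one.

These bounds concern one loss, fixed in advance. Adams, Shawe-Taylor and Guedj (2024) lift this restriction for $M$ error types. They place the true distribution of errors in a Kullback-Leibler ball around the empirical one, of radius roughly $(\kappa+\frac{M-1}{2}\ln m)/m$. Maximising over the ball bounds every weighting of the types. They leave open how to control a continuous loss without discretising it.

As an example, consider a demand forecast shared by many users, each with their own convex cost of the residual. Discretising the residual finely makes $M$ large and the bound useless. Yet most weightings of the resulting bins interest nobody. The underlying question is how large the ball must be in order to certify the weightings that might actually be used. We answer it for every convex family.

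**An effective number of error types.** Give $m$ outcomes independent random labels, and fit the labels by least squares using functions generated by the family. We call the largest possible expected reduction in squared error the *effective number of error types*. For $M\le m$ unrestricted types it equals $M$. We show that it is, up to universal constants, the cost of simultaneous control. We also show that its square root adds to $\sqrt\kappa$.

**Relation to previous results.** The closest work is Adams et al. (2024), whose certificate we keep. For unrestricted finite types, Agrawal (2020) gives an exponential moment bound independent of $m$. For a single bounded loss, Jang et al. (2023) prove a PAC-Bayes bound for a statistic of the kind used below. These results have explicit constants and can be sharper in their own settings, but they do not cover infinite-dimensional families. Mhammedi et al. (2020) treat the conditional value at risk. Leqi et al. (2022) control the loss distribution function in supremum norm, which does not adapt to the variance of each weighting.

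Our statistic is a supremum of empirical likelihood ratios. Lam (2019) and Duchi et al. (2021) calibrate such suprema asymptotically, and Groeneboom and Pyke (1983) found the asymptotic logarithmic growth in the monotone case. The likelihood ratio inequalities of Wong and Shen (1995) require bracketing entropy and lose a constant factor in the exponent. Chardon et al. (2026) determine worst-case likelihood ratio quantiles for logistic regression, a non-convex family of densities in which an extra logarithm is unavoidable.

Our complexity measure is an offset Rademacher complexity (Liang et al., 2015), closely related to the statistical dimension of a cone (Amelunxen et al., 2014). Kanade et al. (2022) prove exponential bounds for bounded offset processes. Here the likelihood ratios have no common bound, and we need the exact exponent.

**Outline.** Section 2 sets up notation. Section 3 states the main bound (Theorem 1) and its converse (Theorem 3). Section 4 evaluates the effective number for several families. Section 5 proves Theorem 1 through a concentration inequality (Theorem 8), and Section 6 discusses limitations. Technical proofs are in Appendix A.

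## 2 Notation

Let $S\sim D^m$ be an i.i.d. sample. On each example, a hypothesis $h$ produces an *outcome* in a measurable space $\mathcal Z$, jointly measurably in $h$ and the example. The outcome may be an error type, a residual or a vector of losses. For a soft hypothesis it is random. Let $R_D(h)$ and $R_S(h)$ be its distributions when the example is drawn from $D$ and uniformly from $S$, respectively. Their averages over $h\sim Q$ are $R_D(Q)$ and $R_S(Q)$.

We write $pf=\int f\,dp$. The $\xi_i$ are independent uniform signs, and $|\cdot|$ is the Euclidean norm on vectors. The letters $c,C$ denote positive universal constants that may change between occurrences.

A *weighting* is a bounded measurable function $\ell:\mathcal Z\to\mathbb R$. Throughout, $\mathcal L$ is a nonempty convex set of weightings, and
$$\mathcal F:=\{a-b\ell:\ \ell\in\mathcal L,\ b\ge0,\ a\ge b\sup\ell\}.$$
This is a convex cone of nonnegative functions containing $1$. For measurability, we assume that every member of $\mathcal F$ is a bounded pointwise limit of a sequence from one countable subset of $\mathcal F$. For probability measures $q,p$ on $\mathcal Z$, put
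$$\mathrm{kl}_{\mathcal L}(q\|p):=\sup_{f\in\mathcal F,\ \inf f>0}\big[q\ln f-\ln pf\big],\qquad U_\ell(q|B):=\sup\{r\ell:\mathrm{KL}(q\|r)\le B\}.$$
The first quantity is nonnegative and jointly convex. If $\mathcal L$ contains all weightings of $M$ types, it is the divergence bounded by Adams et al. (2024), and $U_\ell$ is their bound on the total risk.

**Definition 1.** The *effective number of error types* is
$$d_m(\mathcal L):=\sup_{n\le m}\ \sup_{z_1,\dots,z_n\in\mathcal Z}\ \mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\Big[2\xi_i\big(f(z_i)-1\big)-\big(f(z_i)-1\big)^2\Big].$$

The points $z_i$ may repeat. The sum is the improvement of $f$ over the constant $1$ in fitting the labels $1+\xi_i$. We abbreviate $d=d_m(\mathcal L)$ and note that $1\le d\le m$.

## 3 Main result

**Theorem 1.** *Suppose $m\ge65d$. For every $D$, prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$, all posteriors $Q$ satisfy*
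$$\mathrm{kl}_{\mathcal L}\big(R_S(Q)\|R_D(Q)\big)\le B:=\frac1m\left(\sqrt{\mathrm{KL}(Q\|P)+\ln\frac1\delta}+C\sqrt d\right)^2 .$$

Thus $mB=\kappa+O(\sqrt{\kappa d}+d)$. When $d\ll\kappa$, certifying the whole family costs the same, to first order, as certifying one weighting. For comparison, the log-likelihood ratio $T$ over a convex cone of Gaussian means satisfies $\sqrt T\le\sqrt{\ln(1/\delta)}+\mathbb E\sqrt T$ with probability $1-\delta$, by Gaussian concentration. Theorem 1 has this form for all distributions, however far into the tail.

The next proposition shows that Theorem 1 is equivalent to the simultaneous bounds
$$R_D(Q)\ell\le U_\ell\big(R_S(Q)\,|\,B\big)\qquad\text{for all }Q\text{ and all }\ell\in\mathcal L .$$
It also reduces each bound to a scalar minimisation. The duality is known (see Honda and Takemura, 2010, and, for finite $\mathcal Z$, Adams et al., 2024). Appendix A.1 gives a proof.

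**Proposition 2.** *For $B>0$,*
$$U_\ell(q|B)=\inf_{a>\sup\ell}\Big[a-e^{-B}\exp\big(q\ln(a-\ell)\big)\Big].$$
*Hence $\mathrm{kl}_{\mathcal L}(q\|p)\le B$ if and only if $p\ell\le U_\ell(q|B)$ for all $\ell\in\mathcal L$.*

Our second result is a converse, proved in Appendix A.4. For $Z_1,\dots,Z_m$ drawn i.i.d. from $p$, with empirical measure $\hat p$, write
$$T:=m\,\mathrm{kl}_{\mathcal L}(\hat p\|p).$$

**Theorem 3.**

*(a) For every $\mathcal L$ and $m$ there is a finitely supported $p$ with $\mathbb ET\ge cd-C$. If $C\le d\le m/65$, then also $\mathbb P(T>cd)\ge c$.*

*(b) For every $\Lambda\ge1$ and $\kappa\ge2$ there are a family $\mathcal L$ with $\sup_md_m(\mathcal L)\le50\Lambda$ and a distribution $p$ such that, for all large $m$,*
$$\mathbb P\Big(\sqrt T>\sqrt\kappa+\tfrac14\sqrt\Lambda-2\Big)>e^{-\kappa}.$$

On the event in (a), the true risk of some weighting exceeds $U_\ell(\hat p|cd/m)$. So no method can certify these values with high confidence, even for one fixed hypothesis. Part (a) also shows that the assumption $m\ge65d$ excludes only cases in which the expected radius needed does not vanish.

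Part (b) shows that the coefficient one and the cross term $\sqrt{\kappa d}$ are both needed in general. This remains true when $\kappa$ comes from learning. Take a uniform prior on $\lceil e^\kappa\rceil$ hypotheses with independent outcomes of law $p$. With probability at least $1-1/e$, the event in (b) occurs for one of them.

Convexity cannot be dropped from Theorem 1. The non-convex family $\{-\mathbf 1_{\{z\}}\}$ on $M$ types has $d=O(\ln(em))$, whereas uniform $p$ gives $T\ge\ln(M/m)-1$, which is unbounded in $M$.

## 4 Computing the effective number of error types

Evaluating $d$ is a least squares problem, so results on constrained regression apply. Let $H_m=\sum_{i\le m}1/i$. The following is proved in Appendix A.5.

**Proposition 4.**

| | Outcomes | Weightings | $d=d_m(\mathcal L)$ |
|---|---|---|---|
| (a) | $M$ types | all | $d=\min(M,m)$ |
| (b) | $\mathbb R$ | nondecreasing | $d=H_m$ |
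| (c) | $k$ totally ordered sets | nondecreasing on each | $d\le k+k\ln(1+m/k)$ |
| (d) | a compact interval | convex | $H_m\le d\le36\ln(em)$ |
| (e) | $\mathbb R^k$, $k\ge2$ | $\sum_j\ell_j(z^{(j)})$, each $\ell_j$ nondecreasing | $\frac3{16}\lfloor m^{1/3}\rfloor\le d\le C_km^{1/3}$ |

Row (b) answers the question of Adams et al. (2024). One event controls all tail probabilities of a continuous loss, and all its bounded nondecreasing transforms, with radius $(\sqrt\kappa+C\sqrt{\ln(em)})^2/m$. Row (d) does the same for the forecasting example.

Row (c) covers ordinal classification with $K$ labels, when costs increase as the prediction moves away from the truth. There $k\le2K$, although $M=K^2$.

Row (e), with Theorem 3(a), shows that a second continuous loss raises the cost from logarithmic to polynomial. If *all* coordinatewise nondecreasing weightings of two losses are allowed, the points $(i,-i)$ give $d=m$, and no vanishing radius works for all distributions.

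## 5 Proof of the main bound

The proof has three parts. We first bound the likelihood ratio up to a constant factor, but around an arbitrary reweighting of $p$ (Proposition 5). We then use exchangeability to reduce that factor to one (Theorem 8). A change of measure finishes the proof.

We use three known facts.

* **Change of measure** (Donsker and Varadhan, 1975): $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$.
* **Contraction** (Meir and Zhang, 2003): for a set of pairs $(a,b)\in\mathbb R^n\times\mathbb R$ and $K$-Lipschitz functions $\psi_i$,
$$\mathbb E\sup\Big[\sum_i\xi_i\psi_i(a_i)-b\Big]\le\mathbb E\sup\big[K\langle\xi,a\rangle-b\big].$$
* **Infimum convolution** (Maurey, 1991): for convex $F:\mathbb R^n\to\mathbb R$, we have $\mathbb E\exp\inf_y[F(y)+|\xi-y|^2/16]\le e^{\mathbb EF(\xi)}$. Applied to a supremum of affine functions, this gives
$$\ln\mathbb E\exp\sup\big[\langle\xi,a\rangle-4|a|^2-b\big]\le\mathbb E\sup\big[\langle\xi,a\rangle-b\big].\tag{1}$$

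Assume $m\ge65d$. Fix $p$ and a finite set $\mathcal G\subset\mathcal F$ containing $1$, with $\inf g>0$ and $pg=1$ for all $g\in\mathcal G$.

**Proposition 5.** *There is a universal $K\ge1$ with the following property. Let $q=wp$ be a probability measure with $\ln w$ bounded, let $n\le m$, and let $\rho\in(0,1]$. Every law $\Pi$ on $\mathcal Z^n$ whose marginals all equal $q$ satisfies*
$$\mathbb E_\Pi\max_{g\in\mathcal G}\sum_{i=1}^n\ln\frac{g(Z_i)}{w(Z_i)}\le K\Big[\mathrm{KL}(\Pi\|q^n)+\frac d\rho+\rho n\,\mathrm{KL}(q\|p)\Big].$$

In the two lemmas needed for this, $u$ ranges over the ratios $g/w$, so that $qu=1$. Put
$$\omega:=\min(|\ln w|,\ln^2w),\qquad\Delta(u):=\frac{(u-1)^2}{u+1}.$$
The function $\Delta$ is convex on $[0,\infty)$. It lies between $(\sqrt u-1)^2$ and $2(\sqrt u-1)^2$, and $\Delta(u)\ge u/2$ for $u\ge5$.

The first lemma controls large ratios and is proved in Appendix A.2.

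**Lemma 6.** *There is a universal integer $j_0\ge6$ such that*
$$X_{\rm tail}:=\max_u\Big[2\sum_{i=1}^n\big(\ln u(Z_i)-j_0\big)_+-\frac n4\,q\Delta(u)\Big]$$
*satisfies $\ln\mathbb E_{q^n}\exp\big(X_{\rm tail}/8-\rho\sum_i\omega(Z_i)\big)\le C(d/\rho+\rho n\,q\omega)$.*

Now fix the universal constants
$$\beta=\frac1{3200j_0^2},\qquad A=j_0^2+\frac{\ln2}\beta,\qquad L=e^{j_0+A}.$$
Let $\phi(u)$ be $\ln u$ clipped to $[-2,j_0]$, and define
$$\chi:=\phi+\phi^2/200,\qquad\zeta(u):=\phi(u)^2/200+A\mathbf 1\{u>L\}.$$
The second lemma controls the clipped ratios and is proved in Appendix A.3.

**Lemma 7.** *The variable*
$$X_{\rm bulk}:=\max_u\sum_{i=1}^n\Big[(\chi-\zeta)(u(Z_i))-q(\chi+\zeta)(u)\Big]$$
*satisfies $\ln\mathbb E_{q^n}\exp\big(\beta X_{\rm bulk}/2-C\rho\sum_i\omega(Z_i)\big)\le C(d/\rho+\rho n\,q\omega)$.*

*Proof (of Proposition 5).* We have the elementary bounds
$$\phi(u)\le2(\sqrt u-1)\le u-1-\Delta(u)/2,\qquad\phi^2\le12\Delta,\qquad A\mathbf 1\{u>L\}\le\Delta(u)/8.$$
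Since $qu=1$, they give $q(\chi+\zeta)(u)\le-q\Delta(u)/4$. Also $A\mathbf 1\{u>L\}\le(\ln u-j_0)_+$, so
$$\ln u\le\phi(u)+(\ln u-j_0)_+\le(\chi-\zeta)(u)+2(\ln u-j_0)_+ .$$
Therefore $\max_u\sum_i\ln u(Z_i)\le X_{\rm bulk}+X_{\rm tail}$. Apply change of measure to each of Lemmas 6 and 7, noting that $\mathbb E_\Pi\sum_i\omega(Z_i)=n\,q\omega$. Finally, $\omega\le e(\ln w+1/w-1)$ gives $q\omega\le e\,\mathrm{KL}(q\|p)$. ∎

We now remove the factor $K$. The argument conditions an exchangeable sequence on its past so that a short block is nearly independent, as in entropy proofs of de Finetti's theorem (Gavalakis and Kontoyiannis, 2021). Any remaining dependence improves the prediction of later terms, and this yields a contraction.

**Theorem 8.** *If $m\ge65d$, then for every $p$ and $\varepsilon\in(0,1)$,*
$$\ln\mathbb E\,e^{(1-\varepsilon)T}\le Cd/\varepsilon .$$

*Proof.* By separability and monotone convergence, we may take $T=\max_{g\in\mathcal G}\sum_i\ln g(Z_i)$ with $\mathcal G$ as above. Let $\hat g$ be the first maximiser in a fixed ordering. Let $\Pi$ be the exchangeable law with density proportional to $e^{(1-\varepsilon)T}$ relative to $p^m$, and put $t=\mathbb E_\Pi T$. Then
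$$\ln\mathbb E_{p^m}e^{(1-\varepsilon)T}=(1-\varepsilon)t-\mathrm{KL}(\Pi\|p^m).$$
As $C\sqrt{dt}-\varepsilon t\le C^2d/(4\varepsilon)$, it suffices to prove, for $t>0$, that
$$t-\mathrm{KL}(\Pi\|p^m)\le C\big(d+\sqrt{dt}\big).\tag{2}$$

For $0\le n<m$, let $w_np$ be the conditional law under $\Pi$ of $Z_{n+1}$ given $Z_1,\dots,Z_n$. By exchangeability it is also the conditional law of every later coordinate. Define
$$e_n=\mathbb E_\Pi\mathrm{KL}(w_np\|p),\qquad r_n=t/m-e_n .$$
The difference $e_{n+1}-e_n$ is a conditional mutual information, so $r_n$ is nonincreasing. By the chain rule, the left side of (2) equals $\sum_nr_n$.

Consider a block $n+1,\dots,n+l$ with $n+l\le m$. Since $\hat g$ is a symmetric function of the sample,
$$\mathbb E_\Pi\sum_{i=n+1}^{n+l}\ln\frac{\hat g(Z_i)}{w_n(Z_i)}=l\,r_n .$$
The expected divergence of the block's conditional law from $(w_np)^l$ is
$$\sum_{j=n}^{n+l-1}(e_j-e_n)\le l\,(r_n-r_{n+l-1}).$$

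Suppose $r_n>0$, so that $e_n\le t/m$. Apply Proposition 5 conditionally on the past, with $\rho=\min(1,\sqrt{dm/(lt)})$, and take expectations. This gives
$$r_n\le K(r_n-r_{n+l-1})+K\eta(l),\qquad\eta(l):=\frac dl+2\sqrt{\frac{dt}{ml}}.$$
Set $s_n=(r_n)_+$ for $n<m$ and $s_n=0$ afterwards. By monotonicity,
$$s_{n+l}\le(1-1/K)s_n+\eta(l)\quad\text{for all }n\ge0,\ l\ge1.\tag{3}$$
The case $n=0$, $l=1$ of the preceding inequality also gives $s_0\le K\eta(1)$.

Let $l_0=\lceil dm/t\rceil$, so that $\eta(l)\le3\sqrt{dt/(ml)}$ for $l\ge l_0$. Put $N=\lceil2K\rceil$, $n_j=2^jNl_0$ and $y_j=n_js_{n_j}$. Apply (3) $N$ times with $l=n_j/N$. Since $(1-1/K)^N\le1/4$,
$$y_{j+1}\le y_j/2+C\sqrt{dt\,n_j/m}.$$
Summing this recursion yields
$$\sum_nr_n\le n_0s_0+\sum_{j:\,n_j<m}y_j\le3n_0s_0+C\sqrt{dt}.$$
If $t\le dm$, then $l_0\le2dm/t$ and $s_0\le t/m$, so $n_0s_0\le2Nd$. Otherwise $l_0=1$ and $n_0s_0\le NK\eta(1)\le C\sqrt{dt}$. This proves (2). ∎

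*Proof (of Theorem 1).* For each $h$, Theorem 8 applies to $T_h=m\,\mathrm{kl}_{\mathcal L}(R_S(h)\|R_D(h))$. For soft $h$ this follows from Jensen's inequality, since $R_S(h)$ is the conditional mean given $S$ of an empirical measure of i.i.d. outcomes.

By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\ln\mathbb E_{h\sim P}\,e^{(1-2^{-j})T_h}\le C2^jd+\ln(2^j/\delta)\qquad\text{for all }j\ge1.$$
Let $t=m\,\mathrm{kl}_{\mathcal L}(R_S(Q)\|R_D(Q))$. Joint convexity and change of measure give
$$(1-2^{-j})t\le\kappa+C2^jd\qquad\text{for all }j\ge1.$$
We may assume $\kappa<\infty$ and $t\ge d$. Choosing $2^j$ within a factor of two of $\sqrt{t/d}$ gives $t\le\kappa+C\sqrt{dt}$. Hence $\sqrt t\le\sqrt\kappa+C\sqrt d$. ∎

## 6 Perspectives

For every convex family of weightings, the distribution-free cost of simultaneous control is its effective number of error types, up to universal constants. This covers continuous and structured losses without changing the form of the certificate, so $U_\ell$ remains available as a training objective.

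Our proof gives a very large constant $C$. The results therefore identify the optimal dependence on the parameters, but do not yet give competitive numerical certificates. The quantity $d$ is also a worst case over outcomes, and a version computed from the observed outcomes would be useful. Finally, our argument uses exchangeability and does not extend directly to dependent data.

## References

R. Adams, J. Shawe-Taylor and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. *NeurIPS*, 2024. arXiv:2202.05560.

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.

D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

P. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.

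H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

M. Donsker and S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. *Math. Oper. Res.*, 2021.

L. Gavalakis and I. Kontoyiannis. An information-theoretic proof of a finite de Finetti theorem. *Electron. Commun. Probab.*, 2021.

P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.*, 1983.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

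K. Jang, K.-S. Jun, I. Kuzborskij and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. *COLT*, 2023.

V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

H. Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Oper. Res.*, 2019.

L. Leqi, A. Huang, Z. Lipton and K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

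D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

Z. Mhammedi, B. Guedj and R. Williamson. PAC-Bayesian bound for the conditional value at risk. *NeurIPS*, 2020.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 2002.

J. Soloff, A. Guntuboyina and J. Pitman. Distribution-free properties of isotonic regression. *Electron. J. Stat.*, 2019.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

W. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.

## A Proofs

### A.1 Proof of Proposition 2

Write $G(a)=\exp(q\ln(a-\ell))$. If $\mathrm{KL}(q\|r)\le B$, change of measure gives $r\ell\le a-e^{-B}G(a)$.

Conversely, let $r_a$ have density proportional to $1/(a-\ell)$ relative to $q$, and put $k(a)=\mathrm{KL}(q\|r_a)$. Then $a-r_a\ell=e^{-k(a)}G(a)$, so we are done if $k(a)=B$ for some $a$.

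Otherwise $k(a)<B$ for all $a$, since $k$ is continuous and vanishes at infinity. Let $r=sr_a+(1-s)\delta_z$, where $s=e^{k(a)-B}$ and $\delta_z$ is a point mass. Then $\mathrm{KL}(q\|r)\le B$ and
$$r\ell\ge a-e^{-B}G(a)-(a-\ell(z)).$$
Letting $a$ and $\ell(z)$ tend to $\sup\ell$ proves the formula. The equivalence follows by rearranging $p\ell\le a-e^{-B}G(a)$. ∎

### A.2 Proof of Lemma 6

We need a maximal inequality for several points at once. Say that $f$ *covers* a tuple at level $\tau$ if $|f-1|\ge\tau$ at all of its points.

**Lemma 9.** *Let $m\ge65d$, let $\nu$ be a measure of total mass at most $m$, and let $\tau\ge1$. Let $\mathcal F'\subset\mathcal F$ be countable, with*
$$\nu\Delta(f)\le r\quad\text{and}\quad\nu(|f-1|\ge\tau/2)\le\sigma\qquad\text{for all }f\in\mathcal F'.$$
*Let $V_b$ be the $\nu^b$-measure of the $b$-tuples covered at level $\tau$ by some member of $\mathcal F'$, with $V_0=1$. Then for $x>0$,*
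$$\sum_{b\ge0}\frac{V_bx^b}{b!}\le\exp\Big(256\sigma x+Cd^{19/20}\big((r+d)x/\tau\big)^{1/20}\Big).$$

*Proof.* Put $d_*=\lfloor64d\rfloor+1\le m$ and $b_0=50d_*$. Call a level $\theta>0$ *admissible* if $d_*\lceil\theta^{-2}\rceil\le m$. Every $\theta\ge1$ is admissible.

*Step 1: no large set is shattered.* Let $\theta$ be admissible. We claim that there are no points $z_1,\dots,z_{d_*}$ and signs $s_i$ with the following property: for every $I\subset[d_*]$, some $f\in\mathcal F$ has $s_i(f(z_i)-1)\ge\theta$ on $I$ and $s_i(f(z_i)-1)\le\theta/2$ off $I$.

Suppose there were. A convex set meeting every closed orthant with apex $y$ contains $y$, as one sees by matching one coordinate at a time. So the vectors $(s_i(f(z_i)-1))_i$ include all of $[\theta/2,\theta]^{d_*}$. Put $N=\lceil\theta^{-2}\rceil$ and $\theta'=1/(8\sqrt N)\le\theta$. Mixing $f$ with $1$ shows that they also include $[\theta'/2,\theta']^{d_*}$.

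Repeat each point $N$ times in Definition 1, and let $S_i$ be the sum of its $N$ signs. Choose $s_i(f(z_i)-1)$ to be $\theta'$ if $s_iS_i>0$, and $\theta'/2$ otherwise. As $\mathbb E|S_i|\ge\sqrt N/2$, each point contributes at least
$$\theta'\,\mathbb E|S_i|/2-N\theta'^2\ge1/64.$$
This gives $d\ge d_*/64$, a contradiction.

*Step 2: long tuples.* We use a sample compression argument in the spirit of Littlestone and Warmuth (1986). It applies to any countable subset of $\mathcal F$ and any admissible $\theta$ such that $\nu(|f-1|\ge\theta/2)\le\sigma$ on that subset.

Take a covered tuple of length $b\ge b_0$, and let $s_i$ be the signs of $f(z_i)-1$ for a covering function $f$. For $I\subset[b]$, let $f_I$ be the first function in a fixed enumeration with $s_i(f_I(z_i)-1)\ge\theta$ on $I$. It depends only on $(z_i,s_i)_{i\in I}$. Set
$$E(I)=\{i\notin I:|f_I(z_i)-1|\ge\theta/2\}.$$

We claim that $|E(I)|\ge b/4$ for some $I$. Otherwise at least $2^{7b/4}$ pairs $(I,J)$ of subsets of $[b]$ satisfy $J\cap E(I)=\emptyset$. For fixed $J$, the traces $I\cap J$ of these $I$ shatter no set of size $d_*$, by Step 1. By the Sauer-Shelah lemma there are at most $(eb/d_*)^{d_*}\le e^{b/10}$ such traces. Each comes from at most $2^{b-|J|}$ sets $I$. Summing over $J$ gives $2^{7b/4}\le3^be^{b/10}$, which is false.

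There are at most $4^b$ choices of a signed set $I$ and a disjoint set $E$ of size $a=\lceil b/4\rceil$. The points outside $E$ form a covered tuple. Given these points, the condition $E\subset E(I)$ confines each point of $E$ to a set of measure at most $\sigma$. Hence
$$V_b\le4^b\sigma^aV_{b-a}\le(256\sigma)^aV_{b-a}.$$
By iteration, for every $b\ge0$,
$$V_b\le(256\sigma)^{b-j}V_j\quad\text{for some }j\le b\text{ with }j<b_0.\tag{4}$$

*Step 3: short tuples.* Enlarge $\mathcal F'$ to the set of its rational convex combinations. This preserves $\nu\Delta(f)\le r$. For $0<\theta\le\tau$, let $V(b,\theta)$ be the measure of the $b$-tuples covered by the enlarged set at level $\theta$, with $V(0,\theta)=1$. Markov's inequality gives
$$\nu(|f-1|\ge\theta/2)\le\sigma_\theta:=\frac{10(r+d_*)}{\min(\theta,\theta^2)}.$$
Define
$$\Phi(b,\theta)=\ln\frac{V(b,\theta)}{(256\sigma_\theta)^b},\qquad\Omega(b)=b\ln\frac{6b_0}b,\qquad\Omega(0)=0.$$

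Let $\Theta\ge0$ be the least number such that $\Phi(b,\theta)\le\Theta\,\Omega(b)$ for all $b<b_0$ and $\theta\le\tau$. It is finite, because $V(b,\theta)\le m^b$ and $\sigma_\theta\ge\sigma_\tau$. The same inequality then holds for all $b\le2b_0$. Indeed, if $\sigma_\theta\ge m$ then $\Phi\le0$. Otherwise $\theta$ is admissible, so (4) applies, and $\Omega$ increases on $[0,2b_0]$.

Now take two tuples of length $b<b_0$, covered at level $\theta$ by $f$ and $f'$. Consider the 32 mixtures
$$f_a=af+(1-a)f',\qquad a\in\{0,1/31,\dots,1\}.$$
At each of the $2b$ points, $|f_a-1|<\theta/64$ holds for at most one $a$. Otherwise the affine function $a\mapsto f_a-1$ would be smaller than $\theta$ in absolute value on all of $[0,1]$. So some mixture covers, at level $\theta/64$, all but at most $b/16$ of the points.

The exceptional points form two subtuples, each covered at level $\theta$. Consequently
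$$V(b,\theta)^2\le4^b\max V(b_1,\theta/64)\,V(b_2,\theta)\,V(b_3,\theta),$$
where the maximum is over $b_1+b_2+b_3=2b$ with $b_2+b_3\le b/16$. The probability vector $(b_1,b_2,b_3)/2b$ has entropy less than $0.17$. Thus
$$\Omega(b_1)+\Omega(b_2)+\Omega(b_3)\le2\Omega(b)-2b(\ln2-0.17)\le2\Omega(b)-b.$$
Since $\sigma_{\theta/64}\le64^2\sigma_\theta$ and $\ln4+4\ln64<19$, we obtain
$$\Phi(b,\theta)\le\Theta\,\Omega(b)-(\Theta-19)\,b/2.$$
Minimality forces $\Theta\le19$. Therefore, for $j<b_0$,
$$V_j\le(256\sigma_\tau)^j(6b_0/j)^{19j}\le\frac{\big(Cd^{19}(r+d)/\tau\big)^j}{(j!)^{19}}.$$

*Step 4: summation.* Combine this with (4) for the original $\mathcal F'$, and use $b!\ge j!\,(b-j)!$. With $y^{20}=Cd^{19}(r+d)x/\tau$,
$$\sum_b\frac{V_bx^b}{b!}\le e^{256\sigma x}\sum_j\Big(\frac{y^j}{j!}\Big)^{20}\le e^{256\sigma x+20y}.\qquad∎$$

*Proof (of Lemma 6).* For $k\in\mathbb Z$, let $\mathcal Z_k$ be the set where $\ln w$, rounded towards zero, equals $k$. On this set $\omega\ge|k|$ and $|\ln w-k|\le1$. Let $\nu_k$ be the restriction of $nq$ to $\mathcal Z_k$, and let $a_k=\nu_k(\ln w-k)^2$. Then
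$$\sum_k\max(1,|k|)\,a_k\le n\,q\omega.\tag{5}$$

For $j\ge j_0$ put $x_{k,j}=e^{j/4-\rho|k|}$ and $\gamma_j=e^{-j/4}/160$, so that $\sum_j\gamma_j\le1/32$. On tuples from $\mathcal Z_k$ define
$$G_{k,j}(z_1,\dots,z_b)=\max\big\{e^{-\gamma_j\nu_k\Delta(u)}:\ u(z_i)\ge e^j\text{ for all }i\big\}.$$
Set $G_{k,j}=0$ if there is no such $u$, and on all other tuples.

For the maximising $u$ in $X_{\rm tail}$, let $J_{k,j}=\{i:Z_i\in\mathcal Z_k,\ \lfloor\ln u(Z_i)\rfloor=j\}$. Then
$$\exp\Big(X_{\rm tail}/8-\rho\sum_i\omega(Z_i)\Big)\le\prod_{k,\,j\ge j_0:\ J_{k,j}\ne\emptyset}x_{k,j}^{|J_{k,j}|}\,G_{k,j}(Z_{J_{k,j}}).$$
Bound the right side by its sum over all families of disjoint index sets. There are at most $\prod n^{b_{k,j}}/b_{k,j}!$ families with sizes $b_{k,j}$. By independence, the expectation is at most $\prod_{k,j}F_{k,j}$, where
$$F_{k,j}=1+\sum_{b\ge1}\frac{x_{k,j}^b}{b!}\int G_{k,j}\,d\nu_k^b .$$

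Write $G_{k,j}=\int_0^\infty\mathbf 1\{G_{k,j}>e^{-s}\}e^{-s}ds$. For fixed $s$, consider the functions $f=e^{-k}g\in\mathcal F$ for which $u=g/w$ satisfies $\nu_k\Delta(u)\le s/\gamma_j$. On $\mathcal Z_k$ we have $f/u\in[1/e,e]$. With $\tau=e^{j-2}$ and $j\ge6$, this has three consequences on $\mathcal Z_k$.

* If $u\ge e^j$ then $f-1\ge\tau$. So every tuple with $G_{k,j}>e^{-s}$ is covered at level $\tau$ by such an $f$.
* If $|f-1|\ge\tau/2$ then $\Delta(u)\ge ce^j$. So Lemma 9 applies with $\sigma=Ce^{-j}s/\gamma_j$.
* We have $\Delta(f)\le C\Delta(u)+C(\ln w-k)^2$. So it applies with $r=C(s/\gamma_j+a_k)$.

Put $\epsilon_{k,j}=\exp(-j/40-\rho|k|/20)$. Lemma 9 gives
$$F_{k,j}\le\int_0^\infty\exp\Big(C\epsilon_{k,j}\big(s+d+d^{2/3}a_k^{1/3}\big)\Big)e^{-s}\,ds,$$
where $C$ does not depend on $j_0$. Choose $j_0$ so that $C\epsilon_{k,j}\le1/2$ for all $j\ge j_0$. Then $\ln F_{k,j}\le C\epsilon_{k,j}(d+d^{2/3}a_k^{1/3})$.

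With $\rho_k=\rho\max(1,|k|)$, we have $d^{2/3}a_k^{1/3}\le\rho_ka_k+d\rho_k^{-1/2}$. Hence, by (5),
$$\sum_{k,j}\ln F_{k,j}\le C\rho n\,q\omega+Cd\sum_ke^{-\rho|k|/20}\big(1+\rho_k^{-1/2}\big)\le C\big(\rho n\,q\omega+d/\rho\big).\qquad∎$$

### A.3 Proof of Lemma 7

We first bound the effect of reweighting on the complexity.

**Lemma 10.** *For $n\le m$, points $z_1,\dots,z_n$ and $a,\rho\in(0,1]$, writing $u_i=f(z_i)/w(z_i)$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\big[2\xi_i(u_i-1)-a(u_i-1)^2\big]\le\frac Ca\Big(\frac d\rho+\rho\sum_i\omega(z_i)\Big).$$

*Proof.* Write $f_i,w_i$ for the values at $z_i$. Since $1+a(f-1)\in\mathcal F$, Definition 1 gives
$$\mathbb E\sup_f\sum_i\big[2\xi_i(f_i-1)-a(f_i-1)^2\big]\le d/a.\tag{6}$$

The left side of the lemma is subadditive over groups of indices. Consider a group on which $|\ln(w_i/s)|\le1$ for some $s>0$. As $\mathcal F$ is a cone, we may divide $f$ and $w$ by $s$. Discard the mean-zero term $2\sum\xi_i(1/w_i-1)$, and use contraction to replace $(f_i-1)/w_i$ by $e(f_i-1)$. For $\lambda\in(0,1]$,
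$$(u_i-1)^2\ge e^{-2}\lambda\big[\tfrac12(f_i-1)^2-(w_i-1)^2\big].$$
By (6), the group therefore contributes, in the original scale, at most
$$\frac Ca\Big(\frac d\lambda+\lambda\sum_i\ln^2(w_i/s)\Big).\tag{7}$$

We use three kinds of group.

* The indices with $|\ln w_i|<1$ form one group, with $s=1$ and $\lambda=\rho$.
* For each integer $1\le k\le1/\rho$, split the indices with $k\le|\ln w_i|<k+1$ into at most $4(\rho k)^{-1/2}$ groups, on each of which $\ln w_i$ varies by at most $\sqrt{\rho k}$. Use (7) with $\lambda=1$, noting that $\ln^2(w_i/s)\le\rho k\le\rho\,\omega(z_i)$. There are at most $8/\rho$ such groups in total.
* Each remaining index contributes at most $1/a\le\rho\,\omega(z_i)/a$.

Adding the contributions proves the lemma. ∎

*Proof (of Lemma 7).* Fix $z=(z_1,\dots,z_n)$, write $u_i=u(z_i)$, and let
$$Y(z,\xi)=\max_u\sum_i\big[\xi_i\chi(u_i)-\zeta(u_i)\big].$$
We remove the large coordinates by random deletion, a device of Clarkson and Shor (1989). For $I\subset[n]$ put
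$$Y_I=\max\Big\{\sum_{i\in I}\big[\xi_i\chi(u_i)-\phi(u_i)^2/200\big]:\ u_i\le L\text{ for all }i\in I\Big\},$$
with $\max\emptyset=-\infty$.

Let $u$ attain $Y$, and let $J=\{i:u_i>L\}$. A uniformly random $I$ avoids $J$ with probability $2^{-|J|}$. Each $i\in J$ contributes at most $j_0^2-A=-(\ln2)/\beta$ to $Y$. Jensen's inequality, conditionally on $I\cap J=\emptyset$, gives
$$\mathbb E_Ie^{2\beta Y_I}\ge2^{-|J|}\exp\Big(\beta\sum_{i\notin J}\big[\xi_i\chi(u_i)-\zeta(u_i)\big]\Big)\ge e^{\beta Y}.$$

Since $|\chi|\le j_0|\phi|$, our choice of $\beta$ ensures $4(2\beta\chi)^2\le2\beta\phi^2/400$. So (1) yields
$$\ln\mathbb E_\xi e^{2\beta Y_I}\le2\beta\,\mathbb E_\xi\max\sum_{i\in I}\big[\xi_i\chi(u_i)-\phi(u_i)^2/400\big],$$
with the maximum over the same $u$ as in $Y_I$. The function $\chi$ is Lipschitz, and $\phi(u)^2\ge c(u-1)^2$ on $[0,L]$. Contraction and Lemma 10 now give
$$\ln\mathbb E_\xi e^{\beta Y(z,\xi)}\le\Sigma(z):=C\Big(\frac d\rho+\rho\sum_i\omega(z_i)\Big).$$

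Finally, let $Z'$ be an independent copy of $Z\sim q^n$. Apply Jensen's inequality over $Z'$, and exchange $Z_i$ with $Z_i'$ according to $\xi_i$. The exchanges leave $\Sigma(Z)+\Sigma(Z')$ unchanged. We obtain
$$\mathbb E\,e^{[\beta X_{\rm bulk}-\Sigma(Z)-\mathbb E\Sigma(Z')]/2}\le\mathbb E\Big[e^{[\beta Y(Z,\xi)-\Sigma(Z)]/2}\,e^{[\beta Y(Z',-\xi)-\Sigma(Z')]/2}\Big]\le1$$
by the Cauchy-Schwarz inequality. This is the claim. ∎

### A.4 Proof of Theorem 3

**(a)** Choose $z_1,\dots,z_n$ attaining at least $d/2$ in Definition 1, and let $p$ be their empirical measure. Let $N_1,\dots,N_n$ be independent Poisson variables with mean $\mu=2m/n\ge2$. Put
$$\tilde T=\sup_{f\in\mathcal F,\ \inf f>0}\sum_i\big[N_i\ln f(z_i)-\mu(f(z_i)-1)\big].$$

Let $T_k$ denote $T$ at sample size $k$, and let $N=\sum_iN_i$. Optimising the scale of $f$ gives
$$\mathbb E\tilde T=\mathbb ET_N+\mathbb E\big[N\ln(N/2m)\big]\le\mathbb ET_N+1.$$
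An empirical measure is the average of its leave-one-out versions, so $\mathbb ET_k/k$ is nonincreasing by convexity. Also $T_k\le k\ln m$ and $\mathbb P(N<m)\le e^{-cm}$. Hence $\mathbb E\tilde T\le2\,\mathbb ET_m+C$.

Generate each $N_i$ by its quantile function from a uniform variable. Let $\xi_i=1$ if that variable exceeds $1/2$, and $\xi_i=-1$ otherwise. Then $\mathbb E[N_i|\xi]=\mu+b\xi_i$, where $b$ is the mean absolute deviation of $N_i$ about its median. In particular $c\sqrt\mu\le b\le\sqrt\mu$.

For $f\in\mathcal F$, write $v=f-1$ and test $\tilde T$ on $1+av$, where $a=b/(4\mu)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, Jensen's inequality gives
$$\mathbb E\tilde T\ge\mathbb E\sup_f\sum_i\big[ab\,\xi_iv(z_i)-2\mu a^2v(z_i)^2\big]\ge\frac{b^2}{8\mu}\cdot\frac d2 .$$
This proves the bound in expectation. If $m\ge65d$, Theorem 8 gives $\mathbb ET^2\le Cd^2$. The Paley-Zygmund inequality then gives the bound in probability.

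**(b)** Let $\mathcal Z=\{0,\dots,N\}$ with $N\ge16\Lambda$, and let $\theta=\sqrt{\Lambda/N}\le1/4$. Put $f_0(0)=0$ and $f_0(k)=4^k$ for $k\ge1$. Take
$$\mathcal L=\{\ell:\ f_0\le-\ell\le(1+\theta)f_0\}.$$

*The complexity.* For $f=a-b\ell\in\mathcal F$, put $v=f-1$, and let $j$ minimise $|v(j)|$. Define $y=v(j)+b(f_0-f_0(j))$. For $k\ne j$ we have $\max(f_0(k),f_0(j))\le\frac43|f_0(k)-f_0(j)|$. It follows that
$$|v(k)-y(k)|\le2\theta|v(k)-v(j)|\le4\theta|v(k)|.$$
On any sample of outcomes, let $P_1$ project onto the span of $1$ and $f_0$, and let $P_2$ project onto all functions of the outcome. Their ranks are at most $2$ and $N+1$. The last display gives
$$\langle\xi,v\rangle\le|v|\big(2|P_1\xi|+4\theta|P_2\xi|\big).$$
Hence $d_m(\mathcal L)\le16+32\theta^2(N+1)\le50\Lambda$.

*The deviation.* Let $p(k)=\eta16^{-k}$ for $k\ge1$, with the remaining mass at $0$. For $k\ge1$, let $N_k$ be the count of $k$ in the sample, and set
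$$W_k=\frac{N_k-mp(k)}{\sqrt{mp(k)}},\qquad b_k=1+\theta\mathbf 1\{W_k>0\}.$$
For every $s\ge0$, the function with $f(0)=1$ and $f(k)=1+sb_k/\sqrt{mp(k)}$ belongs to $\mathcal F$. Take $s=\langle b,W\rangle_+/|b|^2$ and expand the logarithm as $m\to\infty$. This gives
$$\sqrt{2T}\ge\frac{\sum_k\big(W_k+\theta(W_k)_+\big)}{(1+\theta)\sqrt N}-o_{\mathbb P}(1).$$

Let $m\to\infty$, then $\eta\to0$, then $N\to\infty$. By the central limit theorem and the law of large numbers, the fraction converges in law to $G+\sqrt{\Lambda/(2\pi)}$, with $G$ standard normal. Now $\mathbb P(G>\sqrt{2\kappa}-2)>e^{-\kappa}$ for $\kappa\ge2$, and $1/\sqrt{4\pi}>1/4$. The claim follows by fixing $N$ large and then $\eta$ small. ∎

### A.5 Proof of Proposition 4

Write $v=(f(z_i)-1)_i$.

**(a)** The best fit assigns each type the mean of its labels. Every type that occurs contributes exactly one in expectation.

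**(b), (c)** The projection of $\xi$ onto the monotone cone in $\mathbb R^n$ has expected squared norm $H_n$ (Soloff et al., 2019, Corollary 3.3). Its coordinates are at least $-1$, so it is attained by a member of $\mathcal F$ when the points are distinct. Ties only restrict the fit. This proves (b). For (c), sum $H_{n_j}\le1+\ln(1+n_j)$ over the ordered sets and use concavity.

**(d)** We use a reduction to unimodal sequences (compare Bellec, 2018). After sorting the points, $v$ increases up to some position $j$ and then decreases. Let $Y_j(a)$ be the supremum of $2\langle\xi,v\rangle-a|v|^2$ over all such sequences. By (b), $\mathbb EY_j(1/2)\le4H_n$. Inequality (1), applied to the vectors $v/16$, gives $\ln\mathbb Ee^{Y_j(1)/32}\le H_n/8$. Hence
$$\mathbb E\max_jY_j(1)\le32\ln(n+1)+4H_n\le36\ln(em).$$

For the lower bound, approximate each of the $2^m$ nondecreasing fits to the labels by a strictly increasing positive sequence. Place $z_1$ at the left endpoint and let successive gaps grow fast enough. Then all these sequences extend to nonnegative concave functions, so $d\ge H_m$.

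**(e)** Each $f\in\mathcal F$ is a sum of nonnegative nonincreasing functions $f_j$ of the separate coordinates. Replacing every $f_j$ by $\min(f_j,2)$ can only improve the fit to labels in $\{0,2\}$. The resulting set of vectors $v$ is convex and contains $0$. Its Euclidean metric entropy at scale $s$ is at most $C_k\sqrt n/s$, by the entropy bound for bounded monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Let $R=n^{1/6}$ and $W=\sup_{|v|\le R}\langle\xi,v\rangle/R$. Dudley's entropy bound gives $\mathbb EW^2\le C_kn^{1/3}$. By convexity, $2\langle\xi,v\rangle-|v|^2\le2WR+W^2$ for every $v$ in the set. This proves the upper bound.

For the lower bound, let $N=\lfloor m^{1/3}\rfloor$. Use the points $(i,-i,0,\dots,0)$ for $i\le N$, each repeated $N^2$ times. Any sequence with values $1\pm1/(4N)$ has total variation at most $1/2$. It is therefore the sum of a nonnegative nondecreasing sequence and a nonnegative nonincreasing one, so it is realised by $\mathcal F$. Match each sign to the sum of the $\xi$'s at that point. Each point then contributes at least $\frac14-\frac1{16}=\frac3{16}$. ∎
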